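# Max-Norm Guarantees Separate Stochastic Gradient Descent from Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the $\ell^s$-strong convexity condition of Li, Lou, Schmidt-Hieber and Wu, one pass of constant learning-rate stochastic gradient descent (SGD) estimates all $d$ coordinates of a minimizer to fixed accuracy from $O(\log d)$ observations. We ask whether empirical risk minimization (ERM) does the same. It does not, even when the population loss is $|\beta|_2^2/2$ and every sample loss has condition number arbitrarily close to one. For smooth, strongly convex sample losses we find three regimes. Under the moment conditions used for SGD, ERM needs $\Theta(\sqrt d)$ observations. If the Hessian noise is almost surely at most $K>1$ times the curvature, it needs polynomially many, with exponent $1/3-\Theta(1/\log K)$ for large $K$. If the Hessians are also Lipschitz, it needs $\exp\{(1+o(1))\sqrt{\tfrac12\log K\log d}\}$. For $K<1$ the gap to SGD disappears.

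## 1 Introduction

SGD is often regarded as an inexpensive substitute for ERM. In fixed dimension, its average has the same limiting law as ERM (Polyak and Juditsky, 1992), and one-pass methods are commonly judged by how soon they catch up with ERM (Frostig et al., 2015). We show that, for coordinatewise accuracy in high dimensions, the substitute can need exponentially fewer observations.

Let $\beta^*$ minimize $G(\beta)=\mathbb E\,g(\beta,\xi)$ over $\mathbb R^d$, and let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$. We compare the last iterate $\beta_n$ of
$$\beta_k=\beta_{k-1}-\alpha\nabla g(\beta_{k-1},\xi_k),\qquad k=1,\dots,n,$$
with the empirical risk minimizer
$$\hat\beta=\arg\min_\beta\hat G(\beta),\qquad \hat G(\beta)=\frac1n\sum_{i=1}^ng(\beta,\xi_i).$$

Li et al. (2025) control $|\beta_n-\beta^*|_\infty$ by requiring $G$ to be strongly convex in an $\ell^s$ sense, with $s\approx\log d$. This condition is close to diagonal dominance of $\nabla^2G$. It concerns only the population loss, which is enough for SGD because every step uses a fresh observation. When $d\gg n$, the empirical loss need not inherit it, since a row of $\nabla^2\hat G-\nabla^2G$ can consist of many small entries with a large absolute sum. This leads to our question:

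> Does $\ell^s$-strong convexity make the empirical risk minimizer accurate in every coordinate, as it does the SGD iterate? If not, how many observations does ERM need?

### 1.1 Our Contributions

We take every sample loss to be smooth and strongly convex in the Euclidean sense, so that $\hat\beta$ is unique, stable and easy to compute. Table 1 summarizes the answer.

**(1) The Rate under Moment Conditions.** The worst-case max-norm error of ERM is of exact order $\sqrt{\log d/n}+\sqrt d/n$ *(Section 2)*.

**(2) A Phase Transition and a Cube-Root Law.** An almost sure bound $K$ on the relative Hessian noise makes ERM as good as SGD if $K<1$. For every $K>1$, the worst-case error contains a term $n^{-1}(d/n)^\theta$ with $\theta>0$. The exponents in our upper and lower bounds are both $1/2-\Theta(1/\log K)$ *(Section 3)*.

**(3) An Exact Constant for Lipschitz Hessians.** With one more derivative, this term becomes essentially $n^{-2}K^{\log d/\log n}$. This determines the logarithm of the sample complexity, including its leading constant *(Sections 4 and 5)*.

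| Assumptions | SGD | ERM |
|---|---|---|
| 1–2 | $O(\log d)$ | $\Theta(\sqrt d)$ |
| 1–3, $K>1$ | $O(\log d)$ | $d^{\Omega(1)}$, and $d^{1/3-\Theta(1/\log K)}$ for large $K$ |
| 1–4, $K>1$ | $O(\log d)$ | $\exp\{(1+o(1))\sqrt{\frac12\log K\log d}\}$ |
| 1–3, $K<1$ | $O(\log d)$ | $O(\log d)$ |

*Table 1: Worst-case sample size for a fixed max-norm accuracy.*

### 1.2 Related Works

*SGD versus ERM.* For nonsmooth convex losses, ERM can have much larger excess risk than SGD (Shalev-Shwartz et al., 2009; Feldman, 2016). Burla and Livni (2026) show that every empirical minimizer can fail in dimension linear in $n$. Their construction is the closest to ours. From it and from Feldman's we take the ideas of recording the sample in one block of the parameter and translating the record into a codeword. These examples are nonsmooth and have vanishing curvature. With constant curvature, stability rules out such a separation in excess risk (Bousquet and Elisseeff, 2002); see also Liu and Tong (2024). Jiang and Pananjady (2026) exhibit a different failure, caused by nonconvex sample losses. Our examples are smooth and almost perfectly conditioned. Their new ingredient is a cascade that concentrates a small Euclidean error on few coordinates.

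*High-Dimensional M-Estimation.* Many parameters can bias the estimate of a single one (Neyman and Scott, 1948). Lin et al. (2024) quantify this for Z-estimators with $n\gtrsim d^{3/2}$, under directional tail conditions that are not comparable with ours. Our quadratic example in Section 2 is of this classical type. Spokoiny (2025) gives sup-norm expansions for perturbed minimizers under a smallness condition on the off-diagonal part of the Hessian. We know of no earlier worst-case max-norm rates in the regimes of Sections 3 and 4.

*Algorithmic Stability.* Our upper bounds use the dyadic argument of Bousquet et al. (2020). For stability bounds in Hilbert space, see Zhu et al. (2024) and Nguyen-Cung and Nguyen (2026). Euclidean stability leads to the term $\sqrt d/n$. The smaller terms in Sections 3 and 4 require further arguments.

### 1.3 Notation

Let $d,n\ge3$ and $\mathcal L=\log(dn)$, and let $s$ be the least even integer exceeding $\log d$. We write $|x|_p$ for the $\ell^p$-norm of a vector, $|A|_p$ for the induced norm of a matrix, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Then
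$$|x|_\infty\le|x|_s\le e|x|_\infty,\qquad |A|_\infty\le e|A|_s,\qquad |A|_s\le\sqrt d\,|A|_2 .$$
For symmetric $A$ and $p\ge2$, the spectral radius bound and the Riesz–Thorin theorem give
$$|A|_2\le|A|_p\le|A|_\infty. \tag{1}$$
Scalar functions and the power $x^{\odot k}$ act coordinatewise, and $[U]=\{1,\dots,U\}$. The positive constants $c,C$ may depend on the constants in the assumptions and statements, but never on $n$ or $d$.

## 2 ERM under the Assumptions for SGD

The first assumption combines Assumptions 2 and 3 of Li et al. (2025), with second moments.

**Assumption 1 ($\ell^s$-strong convexity and stochastic Lipschitz continuity).** There are $\mu,L,M>0$ such that $\||\nabla g(\beta^*,\xi)|_s\|_2\le M$ and, for all $\beta,\beta'$,
$$\langle(\beta-\beta')^{\odot(s-1)},\nabla G(\beta)-\nabla G(\beta')\rangle\ge\mu|\beta-\beta'|_s^s,$$
$$\||\nabla g(\beta,\xi)-\nabla g(\beta',\xi)|_s\|_2\le L|\beta-\beta'|_s .$$

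**Assumption 2 (Well-conditioned sample losses).** Each $g(\cdot,\xi)$ is $C^2$, and $\lambda I\preceq\nabla^2g(\beta,\xi)\preceq\Lambda I$ for all $\beta,\xi$, where $0<\lambda\le\Lambda$.

Iterating Proposition 1 of Li et al. (2025) gives, for $\alpha\le\mu/(7sL^2)$,
$$\mathbb E|\beta_n-\beta^*|_s^2\le e^{-\alpha\mu n}|\beta_0-\beta^*|_s^2+3s\alpha M^2/\mu. \tag{2}$$
From a start at bounded max-norm distance, SGD therefore reaches any fixed accuracy with $\alpha\asymp1/\log d$ and $n=O(\log d)$.

All our lower bounds use problems of the following kind. For $\rho\in(0,1)$, call a problem *$\rho$-isotropic* if its sample losses are infinitely differentiable and, for all $\beta,\xi$,
$$G(\beta)=\tfrac12|\beta|_2^2,\qquad|\nabla g(0,\xi)|_\infty\le1,\qquad|\nabla^2g(\beta,\xi)-I|_2\le\rho .$$
Such a problem has $\mu=1$, $M=e$, $\lambda=1-\rho$ and $\Lambda=1+\rho$. Its minimizer is $0$. Translating the losses moves the minimizer anywhere without changing the error of ERM.

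**Theorem 1 (Rate under moment conditions).** *Under Assumptions 1–2, if $n\ge C\log d$, then*
$$\||\hat\beta-\beta^*|_\infty\|_2\le C\Big(\sqrt{\frac{\log d}n}+\frac{\sqrt d}n\Big).$$
*Conversely, for every $\rho$ and $d$ there is a $\rho$-isotropic problem satisfying Assumption 1 with $L=1+2\rho$ for which $\mathbb E|\hat\beta|_\infty\ge c(\sqrt{\log d/n}+\sqrt d/n)$ whenever $n\ge\log d$. For this problem, $|\hat\beta|_\infty\ge c\sqrt d/n$ with probability at least $1-8/(d-1)$.*

## 3 Almost Surely Bounded Hessians

The example in Theorem 1 has a Hessian row with absolute sum of order $\sqrt d$. One might therefore expect an almost sure bound to close the gap.

**Assumption 3 (Bounded noise).** For all $\beta,\xi$, we have $|\nabla g(\beta^*,\xi)|_s\le M$ and
$$|\nabla^2g(\beta,\xi)-\nabla^2G(\beta)|_s\le K\mu .$$

By (1), a $\rho$-isotropic problem with $|\nabla^2g-I|_\infty\le K$ satisfies Assumptions 1–3 with $L=1+K$.

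**Proposition 1 (Small noise).** *Under Assumptions 1–3 with $K<1$,*
$$\||\hat\beta-\beta^*|_\infty\|_2\le\frac{M}{(1-K)\mu}\sqrt{\frac sn}.$$

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, put*
$$\theta_+=\frac12-\frac{\lambda}{8\Lambda\log\{e+e(L+K\mu)/\Lambda\}}.$$
*If $n\ge C\log d$, then*
$$\||\hat\beta-\beta^*|_\infty\|_2\le C\Big\{\sqrt{\frac{\log d}n}+\frac{\mathcal L^{3/2}}n\Big(\frac dn\Big)^{\theta_+}\Big\}.$$

**Theorem 3 (Lower bound).** *For every $K>1$ and $\rho\in(0,1)$ there is $\theta_->0$ with the following property. Whenever $d\ge Cn$, there is a $\rho$-isotropic problem with $|\nabla^2g-I|_\infty\le K$ for which, with probability at least $0.99$,*
$$|\hat\beta|_\infty\ge\frac cn\Big(\frac dn\Big)^{\theta_-}.$$
*For $K\ge2$, one can take $\theta_-\ge1/2-C_\rho/\log K$, where $C_\rho$ depends only on $\rho$.*

Thus, under Assumption 3, ERM has error $O(\sqrt{\log d/n})$ for $d\le n^2$ and is consistent for $d\le n^3$. Neither exponent, $2$ or $3$, can be replaced by a larger one that is valid for all $K$.

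## 4 Lipschitz Hessians

The losses in Theorem 3 oscillate on the scale $1/n$. The next assumption limits such oscillations.

**Assumption 4 (Lipschitz Hessians).** For some $J>0$ and all $\beta,\beta',\xi$,
$$|\nabla^2g(\beta,\xi)-\nabla^2g(\beta',\xi)|_s\le J|\beta-\beta'|_s .$$

**Theorem 4 (Upper bound).** *Let Assumptions 1–4 hold and let $K_1>K\ge1$. There are $c,C>0$ such that, if $n>8\mathcal L$ and*
$$\varepsilon_n:=C\mathcal L^C\Big(\frac1{\sqrt n}+\frac{K_1^{\log d/\log(n/(8\mathcal L))}}{n^2}\Big)\le c,$$
*then $\mathbb P(|\hat\beta-\beta^*|_\infty>\varepsilon_n)\le4/n$.*

**Theorem 5 (Lower bound).** *Let $1<K_0<K$ and $\rho\in(0,1)$. Whenever $d\ge Cn$, there is a $\rho$-isotropic problem with $|\nabla^2g-I|_\infty\le K$, satisfying Assumption 4 with $J=1$, for which, with probability at least $0.99$,*
$$|\hat\beta|_\infty\ge c\,\frac{K_0^{\log d/\log(Cn)}}{n^2}.$$

## 5 Sample Size for Large Dimension

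Fix $\varepsilon>0$ and the constants $\mu=J=1$, $\lambda=1/2$, $\Lambda=3/2$, $M=e$ and $L=K+2$. For a given set of assumptions, let $n^*(d)$ be the least $n_0$ such that $\mathbb P(|\hat\beta-\beta^*|_\infty>\varepsilon)\le1/2$ for all $n\ge n_0$ and all problems satisfying them.

**Corollary 1 (Sample complexity).** *Let $K>1$ and $d\to\infty$.*

*(i) Under Assumptions 1–2, $n^*(d)\asymp\sqrt d$.*

*(ii) Under Assumptions 1–3,*
$$cd^{\gamma_-}\le n^*(d)\le Cd^{\gamma_+}(\log d)^{3/2},\qquad\gamma_\pm=\frac{\theta_\pm}{1+\theta_\pm}>0 .$$
*Both exponents are $1/3-\Theta(1/\log K)$ as $K\to\infty$.*

*(iii) Under Assumptions 1–4,*
$$\log n^*(d)=(1+o(1))\sqrt{\tfrac12\log K\log d}.$$

Prior knowledge of a bounded region does not help ERM. Suppose a closed convex set contains the max-norm ball of radius $\varepsilon$ about $\beta^*$. The minimizer of $\hat G$ over this set either equals $\hat\beta$ or lies on the boundary, so its error is at least $\min\{\varepsilon,|\hat\beta-\beta^*|_\infty\}$.

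The lower bounds also apply to SGD that reuses its data with a small learning rate. Run SGD on a $\rho$-isotropic problem, sampling with replacement from $\xi_1,\dots,\xi_n$. The Euclidean version of (2), applied to the empirical distribution, gives $\limsup_k\mathbb E|\beta_k-\hat\beta|_2^2\le C\alpha d$. For $\alpha\le c\varepsilon^2/d$, the iterates therefore eventually inherit the error of ERM.

## 6 Proof Sketches

### 6.1 Stability and Sparse Approximation

Euclidean stability splits $\nabla G(\hat\beta)$ into an average of independent terms and a remainder of Euclidean norm about $\sqrt d/n$. Up to a max-norm error of $\sqrt d/n^{3/2}$, this remainder has only $n$ nonzero entries. Under Assumption 3 we can chain over such sparse vectors. The result is an error of about $\sqrt d/n^{3/2}$, which explains the cube root.

### 6.2 Two Amplifiers

In both constructions, one block of $\hat\beta$ records which values occur an odd number of times in the sample. For Theorem 3, the record is a codeword of amplitude $1/n$. Each further block reproduces it with about $K$ times the amplitude, on a fraction of order $K^{-2}$ of the coordinates. The cascade stops when the block size reaches the code length, which is of order $n$.

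Under Assumption 4, reading the record produces only amplitude $n^{-2}$. For Theorem 5 we amplify this signal with a linear operator on a tree. Each level gains a factor of almost $K$ and costs a factor of order $n$ in dimension.

### 6.3 An Approximate Solution

For Theorem 4, we show that the inverse empirical Hessian has $\ell^s$-norm at most about $K^{\log d/\log n}$ near $\beta^*$. Three Newton steps from $\beta^*$ with the population Hessian produce a point where $\nabla\hat G$ is about $n^{-2}$. The product of these two quantities matches Theorem 5.

## 7 Conclusions and Discussion

Population $\ell^s$-strong convexity gives SGD a guarantee that ERM does not share, however well conditioned the sample losses are. Our lower bounds are worst-case statements, and the losses in Theorems 3 and 5 depend on $n$ and $d$. We have not determined the exact exponent in Corollary 1(ii) for a fixed $K$, or the sample complexity at $K=1$.

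## References

- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Burla, T. and Livni, R. (2026). All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- Frostig, R., Ge, R., Kakade, S. and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- Jiang, L. and Pananjady, A. (2026). Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.
- Li, J., Lou, Z., Schmidt-Hieber, J. and Wu, W. B. (2025). Statistical guarantees for high-dimensional stochastic gradient descent. *NeurIPS*. arXiv:2510.12013.
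- Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
- Liu, H. and Tong, J. (2024). Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664.
- Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Nguyen-Cung, T. and Nguyen, B. T. (2026). Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
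- Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2009). Stochastic convex optimization. *COLT*.
- Spokoiny, V. (2025). Marginal minimization and sup-norm expansions in perturbed optimization. arXiv:2505.02562.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Zhu, B., Li, S., Yi, M. and Liu, Y. (2024). Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766.

## 8 Technical Appendices

Throughout, $\beta^*=0$ and $e_n=\||\hat\beta|_s\|_2$. For a function $X$ of the sample, $X^{(i)}$ is its value after $\xi_i$ is replaced by an independent copy $\xi_i'$. We put $\Delta_iX=X-X^{(i)}$, and $\mathbb E_i$ denotes integration over $\xi_i$.

Let $\zeta(\beta,\xi)=\nabla G(\beta)-\nabla g(\beta,\xi)$. Hölder's inequality in Assumption 1, and the equation $\nabla\hat G(\hat\beta)=0$, give
$$\mu|\beta-\beta'|_s\le|\nabla G(\beta)-\nabla G(\beta')|_s,\qquad\nabla G(\hat\beta)=\frac1n\sum_i\zeta(\hat\beta,\xi_i). \tag{3}$$

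### 8.1 Some Useful Lemmas

For martingale differences $D_i$ and $\nu=\max\{p,q\}$,
$$\Big\|\Big|\sum_iD_i\Big|_p\Big\|_q^2\le\nu\sum_i\||D_i|_p\|_q^2. \tag{4}$$
We use this for $q=2$ and real $p\ge2$ (Pinelis, 1994), and for $p=s$ and $q\ge2$ (Li et al., 2025, Lemma 2). The next lemma adapts Bousquet et al. (2020) to these two cases.

**Lemma 1 (Sums of stable functions).** *Let $Z_1,\dots,Z_n\in L^q$ be vector-valued functions of the sample and of an independent auxiliary variable $\xi_0$. Suppose that $\mathbb E_iZ_i=0$ and $\||\Delta_jZ_i|_p\|_q\le b$ for $j\ne i$. With $Y_i=\mathbb E[Z_i\mid\xi_0,\xi_i]$,*
$$\Big\|\Big|\frac1n\sum_i(Z_i-Y_i)\Big|_p\Big\|_q\le2\nu\lceil\log_2n\rceil\,b .$$
*If $p=q=2$, the right side can be replaced by $b$.*

*Proof.* For $0\le l\le k=\lceil\log_2n\rceil$, split $[n]$ into consecutive blocks of length $2^l$, the last possibly shorter. Obtain $Z_i^l$ from $Z_i$ by integrating out all $\xi_j$ with $j\ne i$ in the block of $i$. Then $Z_i^0=Z_i$ and $Z_i^k=Y_i$.

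Let $l<k$. The difference $Z_i^l-Z_i^{l+1}$ is a sum of at most $2^l$ martingale differences, each a conditional expectation of some $\Delta_jZ_i$. By (4), its norm is at most $\sqrt{\nu2^l}\,b$. For $i$ in one block of level $l$, the variables $Z_i^l-Z_i^{l+1}$ are independent and centered given everything outside the block. Their sum thus has norm at most $\nu2^lb$. There are at most $2n/2^l$ blocks, and summing over $l$ proves the first claim.

For $p=q=2$, use the orthogonal Hoeffding decomposition $Z_i=\sum_{T\ni i}Z_{i,T}$ given $\xi_0$, in which $Z_{i,\{i\}}=Y_i$. By Cauchy–Schwarz,
$$\mathbb E\Big|\sum_i(Z_i-Y_i)\Big|_2^2\le\sum_{|T|\ge2}|T|\sum_{i\in T}\mathbb E|Z_{i,T}|_2^2\le2\sum_i\sum_{T\ni i}(|T|-1)\,\mathbb E|Z_{i,T}|_2^2 .$$
The last expression equals $\sum_i\sum_{j\ne i}\mathbb E|\Delta_jZ_i|_2^2\le n^2b^2$. ∎

**Lemma 2 (Expansion of ERM).** *Let Assumptions 1–2 hold and let $p\in[2,3]$. Suppose that every average $\bar H$ of matrices $\nabla^2g(\beta,\xi)$ satisfies $|\bar H|_p,|\bar H^{-1}|_p\le C$. Then $e_n<\infty$ and $\nabla G(\hat\beta)=\bar Y+r$, where*
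$$\||\bar Y|_s\|_2\le2\sqrt{s/n}\,(M+Le_n),\qquad\||r|_p\|_2\le C\mathcal L\,d^{1/p}/n .$$
*For $p=2$, the factor $\mathcal L$ can be omitted. Under Assumption 3, also $|r|_p\le C\sqrt d$ for every sample.*

*Proof.* We have $\nabla\hat G(0)=-\bar H\hat\beta$ for an average $\bar H$. Hence
$$|\hat\beta|_p\le\frac{Cd^{1/p}}n\sum_i|\nabla g(0,\xi_i)|_s,\qquad|\nabla g(\beta,\xi)|_p\le d^{1/p}|\nabla g(0,\xi)|_s+C|\beta|_p. \tag{5}$$
In particular $e_n<\infty$. Since $\nabla\hat G^{(i)}(\hat\beta)=n^{-1}\{\nabla g(\hat\beta,\xi_i')-\nabla g(\hat\beta,\xi_i)\}$, it follows in the same way that $\||\Delta_i\hat\beta|_p\|_2\le Cd^{1/p}/n$.

Put $Z_i=\mathbb E[\zeta(\hat\beta^{(i)},\xi_i)\mid\xi_1,\dots,\xi_n]$, so that $\mathbb E_iZ_i=0$. The map $\zeta(\cdot,\xi)$ is $C$-Lipschitz in $\ell^p$. Therefore, for $j\ne i$,
$$\||Z_i-\zeta(\hat\beta,\xi_i)|_p\|_2+\||\Delta_jZ_i|_p\|_2\le Cd^{1/p}/n .$$
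With $\bar Y=n^{-1}\sum_iY_i$, the moment bound on $r$ follows from (3) and Lemma 1.

The $Y_i$ are independent and centered. Since $\hat\beta^{(i)}$ is independent of $\xi_i$, Assumption 1 and Jensen's inequality give $\||Y_i|_s\|_2\le2(M+Le_n)$. Now (4) bounds $\bar Y$. The last assertion follows from (5). ∎

Both cascades use observations $\xi=(u,\omega)$, where $u$ is uniform on $[U]$ and $\omega$ is an independent uniform sign. For $T\subseteq[U]$, let
$$Q_T(u)=1\{u\in T\}-|T|/U .$$
This function is centered and bounded by one. Let $\hat T$ be the set of values that occur an odd number of times among $u_1,\dots,u_n$, and put $\kappa=n^{-1}\sum_iQ_{\hat T}(u_i)$.

**Lemma 3 (Odd multiplicities).** *If $\eta\in(0,1)$ and $U=\lceil200n/\eta\rceil$, then $1-\eta\le\kappa\le1$ with probability at least $0.99$.*

*Proof.* We have $0\le1-\kappa\le n^{-1}\#\{i:u_i=u_j\text{ for some }j\ne i\}+n/U$. The mean of the right side is at most $2n/U\le\eta/100$. Apply Markov's inequality. ∎

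Given $\eta$, we also fix a smooth function $\tau$ such that $\tau(x)=x$ on $[-1,1]$, $|\tau'|\le1$, $|\tau''|\le\eta$, and $\tau'$ has compact support.

### 8.2 Proofs for Section 2

*Proof of Theorem 1.* Lemma 2 applies with $p=2$. By (3) and $|r|_s\le|r|_2$,
$$\mu e_n\le2\sqrt{s/n}\,(M+Le_n)+C\sqrt d/n .$$
For $n\ge16sL^2/\mu^2$, the term containing $e_n$ can be absorbed into the left side.

For the lower bound, let $D=d-1$, write $\beta=(x,y)\in\mathbb R\times\mathbb R^D$, and take $\xi$ uniform on $\{\pm1\}^D$. Define
$$g(\beta,\xi)=\tfrac12|\beta|_2^2-(1+\rho x/\sqrt D)\langle\xi,y\rangle .$$
The Hessian has eigenvalues $1$ and $1\pm\rho$, and the problem is $\rho$-isotropic. Since $\|\langle\xi,y\rangle\|_2=|y|_2\le\sqrt D|y|_s$ and $|\xi|_s\le\sqrt D$, Assumption 1 holds with $L=1+2\rho$. Writing $\bar\xi$ for the sample mean, we find
$$\hat x=\frac{\rho|\bar\xi|_2^2/\sqrt D}{1-\rho^2|\bar\xi|_2^2/D},\qquad\hat y=(1+\rho\hat x/\sqrt D)\,\bar\xi .$$
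The variable $|\bar\xi|_2^2$ has mean $D/n$ and variance at most $2D/n^2$. This gives both claims about $\sqrt d/n$. Finally, $|\hat y|_\infty\ge|\bar\xi|_\infty$, and the standard binomial lower tail bound gives $\mathbb E|\bar\xi|_\infty\ge c\sqrt{\log d/n}$ for $n\ge\log d$. ∎

### 8.3 Proofs for Section 3

*Proof of Proposition 1.* By (3) and Assumption 3, $\mu|\hat\beta|_s\le|\nabla\hat G(0)|_s+K\mu|\hat\beta|_s$. By (4), $\||\nabla\hat G(0)|_s\|_2\le M\sqrt{s/n}$. ∎

*Proof of Theorem 2.* **Step 1: stability slightly above $p=2$.** We use the interpolation argument of Meyers (1963). Let $L_\infty=e(L+K\mu)$. Assumption 1 gives $|\nabla^2G|_s\le L$, so every average $\bar H$ of sample Hessians satisfies $|\bar H|_\infty\le L_\infty$. Thus
$$|I-\bar H/\Lambda|_2\le e^{-\lambda/\Lambda},\qquad|I-\bar H/\Lambda|_\infty\le1+L_\infty/\Lambda .$$
Let $t=\lambda/\{4\Lambda\log(e+L_\infty/\Lambda)\}\le1/4$ and $1/p=(1-t)/2=\theta_+$. The Riesz–Thorin theorem gives $|I-\bar H/\Lambda|_p\le e^{-\lambda/(2\Lambda)}$. A Neumann series bounds $|\bar H^{-1}|_p$, so Lemma 2 applies with this $p\in(2,3)$.

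**Step 2: removing the linear part.** By strong convexity, $\nabla G$ is a bijection. By (3), its inverse $\Psi$ is $\mu^{-1}$-Lipschitz in $\ell^s$. Define
$$W(v)=\frac1n\sum_i\{\zeta(\Psi(v),\xi_i)-\zeta(0,\xi_i)\}.$$
For fixed $v$, the summands are independent and centered. Each is $K$-Lipschitz in $\ell^s$ and vanishes at $v=0$. Since $\hat\beta=\Psi(\bar Y+r)$, equation (3) yields
$$\mu|\hat\beta|_s\le|\nabla\hat G(0)|_s+K|\bar Y|_s+|W(r)|_s. \tag{6}$$

**Step 3: chaining.** Let $\mathcal G_k$ consist of the vectors with at most $k$ nonzero entries, all in $n^{-1}\mathbb Z\cap[-C\sqrt d,C\sqrt d]$. Then $\log|\mathcal G_k|\le Ck\mathcal L$. By Hoeffding's inequality and a union bound, with probability at least $1-1/(dn)$,
$$|W(v)-W(v')|_\infty\le C|v-v'|_\infty\sqrt{k\mathcal L/n}\qquad\text{for all }k\le2n\text{ and }v,v'\in\mathcal G_k .$$
Form $v_j\in\mathcal G_{2^j}$ by keeping the $\min\{2^j,d\}$ entries of $r$ of largest modulus and rounding them toward zero. Put $v_{-1}=0$ and $m=\lceil\log_2n\rceil$. The $k$th largest modulus is at most $k^{-1/p}|r|_p$, so
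$$|v_j-v_{j-1}|_\infty\le2^{1-j/p}|r|_p,\qquad|r-v_m|_\infty\le n^{-1/p}|r|_p+n^{-1}.$$
On the above event, because $p>2$,
$$|W(r)|_s\le C|r|_p\sqrt{\frac{\mathcal L}n}\sum_{j=0}^m2^{j(1/2-1/p)}+C|r-v_m|_\infty\le C\sqrt{\mathcal L}\,n^{-1/p}|r|_p+\frac Cn .$$
Off this event, $|W(r)|_s\le C\sqrt d$, which contributes at most $C/\sqrt n$ to the $L^2$-norm. Now (6) and Lemma 2 give
$$e_n\le C\sqrt{s/n}\,(1+e_n)+C\mathcal L^{3/2}n^{-1}(d/n)^{1/p}.$$
For $n\ge C\log d$, this proves the theorem. ∎

*Proof of Theorem 3.* Choose $0<\eta\le\min\{\rho/2,1/10\}$ such that
$$a:=(1-3\eta)(K-2\eta)>1 .$$
For $K\ge2$, take $\eta=\min\{\rho/2,1/10\}$. In Steps 1–3, the constants depend only on $\eta$. Let $U$ be as in Lemma 3 and let $N=6U$.

**Step 1: a code and a smooth decoder.** There are $h_1,\dots,h_U\in\{0,1\}^N$ such that every nonempty sum of distinct $h_u$, taken modulo two, has at least $N/4$ ones. Indeed, a uniformly random choice fails with probability at most $2^Ue^{-N/8}<1$. For $T\subseteq[U]$, define $c_T\in\{\pm1\}^N$ by
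$$c_{T,j}=(-1)^{\sum_{u\in T}h_{u,j}}.$$
Different sets give vectors that differ in at least $N/4$ places. Put
$$S_T(z)=-\frac\eta2\log\Big(\frac1N\sum_{j=1}^Ne^{-2c_{T,j}z_j/\eta}\Big).$$
Then $|\nabla S_T|_1=1$ and $S_T(xc_T)=x$ for real $x$. For $T\ne T'$, the places where the codewords differ give
$$e^{-2S_T(z)/\eta}+e^{-2S_{T'}(z)/\eta}\ge\tfrac12>2e^{-2}.$$
The closed sets $\{S_T\ge\eta\}$ are therefore disjoint.

Take a smooth $\chi$ that equals $0$ on $(-\infty,\eta]$ and $1$ on $[1-\eta,\infty)$, with $0\le\chi'\le(1-3\eta)^{-1}$. For $\sigma\in\{\cos,\tau\}$ and $z,z'\in\mathbb R^N$, define
$$F_u^\sigma(z,z')=\sum_{T\subseteq[U]}Q_T(u)\,\phi_T(z)\,\langle c_T,\tau(z')\rangle,\qquad\phi_T(z)=\chi\big(S_T(\sigma(z))\big).$$
Near any point, all but at most one of the summands vanish. Since $\sigma,\sigma',\sigma''$ are bounded and $|\sigma'|\le1$, differentiation gives
$$|\nabla\phi_T|_1\le\frac1{1-3\eta},\qquad|\partial_j\phi_T|\le\frac CN,\qquad|\partial_j\partial_l\phi_T|\le C\Big(\frac{1\{j=l\}}N+\frac1{N^2}\Big).$$
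Also $|\langle c_T,\tau(z')\rangle|\le CN$. Hence $F=F_u^\sigma$ satisfies
$$\sum_l|F_{z'_jz'_l}|\le\eta,\quad\sum_l|F_{z'_jz_l}|\le\frac1{1-3\eta},\quad\sum_j|F_{z'_jz_l}|\le C,\quad\sum_l|F_{z_jz_l}|\le C. \tag{7}$$

**Step 2: the loss.** Let $b\ge2$ be an integer, to be chosen in Step 3. Put
$$m=\lfloor\log_b(d/(2N))\rfloor,\qquad B_k=b^{m-k},\qquad t_k=\frac{a^k}{\pi n}.$$
We have $m\ge1$ once $d\ge2Nb$. The parameter contains blocks $\beta^k\in\mathbb R^{N\times B_k}$ for $0\le k\le m$. They use at most $2Nb^m\le d$ coordinates. Let $y^k\in\mathbb R^N$ be the vector of row averages of $\beta^k$. With $\sigma_1=\cos$ and $\sigma_k=\tau$ for $k\ge2$, set
$$g(\beta,\xi)=\tfrac12|\beta|_2^2-\omega B_0\langle h_u,y^0\rangle-\sum_{k=1}^mf_k,\qquad f_k=B_kt_k^2\,F_u^{\sigma_k}\Big(\frac{y^{k-1}}{t_{k-1}},\frac{y^k}{t_k}\Big).$$
Since $\omega$ and $Q_T(u)$ are centered, $G(\beta)=|\beta|_2^2/2$.

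Every $f_k$ vanishes near $\beta=0$. For $k\ge2$, this holds because $S_T(0)=0$. For $k=1$, it holds because $\cos0=c_\emptyset$ and $Q_\emptyset=0$. Therefore $|\nabla g(0,\xi)|_\infty\le1$.

**Step 3: the Hessian.** The entries of $\nabla^2f_k$ in the blocks $(k,k)$, $(k,k-1)$ and $(k-1,k-1)$ are, respectively,
$$\frac{F_{z'_jz'_l}}{B_k},\qquad\frac{aF_{z'_jz_l}}{B_{k-1}},\qquad\frac{a^2F_{z_jz_l}}{bB_{k-1}}.$$
By (7), the absolute row sums of these blocks are at most $\eta$, $a/(1-3\eta)$ and $Ca^2/b$. The block $(k,k-1)$ has absolute column sums at most $Ca/b$, so its spectral norm is at most $Ca/\sqrt b$. The full Hessian is block tridiagonal, which gives
$$|\nabla^2g-I|_\infty\le\frac a{1-3\eta}+\eta+\frac{Ca^2}b,\qquad|\nabla^2g-I|_2\le\eta+\frac{Ca^2}b+\frac{Ca}{\sqrt b}.$$
Take $b=\lceil C_1a^2\rceil$ with $C_1=C_1(\eta)$ sufficiently large. The two bounds are then at most $K$ and $2\eta\le\rho$.

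**Step 4: the minimizer.** On the event of Lemma 3, consider the point at which the rows of each block are constant, the unused coordinates vanish, and
$$y^0=\frac1n\sum_i\omega_ih_{u_i},\qquad y^k=\kappa t_kc_{\hat T}\quad(1\le k\le m).$$
Here $\cos(y^0/t_0)=c_{\hat T}$, and $\tau(y^k/t_k)=\kappa c_{\hat T}$ for $k\ge1$. In every $f_k$, therefore, $\phi_{\hat T}=1$, $\nabla\phi_{\hat T}=0$, and the other summands vanish nearby.

It follows that $f_k$ has zero gradient in block $k-1$. Its derivative in each entry of row $j$ of block $k$ is $t_kQ_{\hat T}(u)c_{\hat T,j}$, whose sample mean is $y^k_j$. Thus $\nabla\hat G=0$ at this point, and by strong convexity the point is $\hat\beta$. Consequently,
$$|\hat\beta|_\infty\ge\frac{(1-\eta)a^m}{\pi n}\ge\frac{1-\eta}{a\pi n}\Big(\frac d{2N}\Big)^{\theta_-},\qquad\theta_-=\frac{\log a}{\log b}.$$
For $K\ge2$, we have $\log a\ge c\log K$ and $\log b\le2\log a+\log(2C_1)$. This gives the stated bound on $\theta_-$. ∎

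### 8.4 Proofs for Section 4

*Proof of Theorem 4.* Let $H=\nabla^2G(0)$, $A_i=H-\nabla^2g(0,\xi_i)$ and $\bar A=n^{-1}\sum_iA_i$. By (3), $|Hv|_s\ge\mu|v|_s$ for all $v$. The $A_i$ are independent, centered and symmetric, with $|A_i|_2\le|A_i|_s\le K\mu$.

**Step 1: the inverse Hessian.** The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) gives
$$\mathbb P(|\bar A|_2>K\mu\delta)\le2de^{-n\delta^2/8}.$$
For $\delta=\sqrt{8\mathcal L/n}$, the right side is $2/n$. We work on the complementary event.

Let $r_0=(1-K/K_1)\mu/J$ and suppose that $|\beta|_s\le r_0$. Write
$$\nabla^2\hat G(\beta)=B-\bar A,\qquad B=H+\nabla^2\hat G(\beta)-\nabla^2\hat G(0).$$
By Assumption 4 and (1), $|B^{-1}|_2\le|B^{-1}|_s\le K_1/(K\mu)$. So $P=B^{-1}\bar A$ satisfies $|P|_s\le K_1$ and $|P|_2\le K_1\delta$. For every $m$,
$$(B-\bar A)^{-1}=\sum_{j<m}P^jB^{-1}+P^m(B-\bar A)^{-1}.$$
By Assumption 2, the last term has $\ell^s$-norm at most $\sqrt d\,(K_1\delta)^m/\lambda$. Choosing $m=\lceil\log d/\log(\delta^{-2})\rceil$ gives
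$$|\nabla^2\hat G(\beta)^{-1}|_s\le\Gamma:=CK_1^{\log d/\log(n/(8\mathcal L))}\qquad\text{for all }|\beta|_s\le r_0. \tag{8}$$

**Step 2: two rules for multiplication by $\bar A$.** For a random vector or matrix $X$, write $X=O_k$ if
$$\||X|_s\|_q\le C(q\mathcal L)^Cn^{-k/2}\qquad\text{for all }q\ge2,$$
uniformly in any sample indices. By Cauchy–Schwarz, $O_jO_k=O_{j+k}$. We claim the following for a random vector $v$.

(a) If $v=O_k$ and $\Delta_jv=O_{k+1}$ for all $j$, then $\bar Av=O_{k+1}$.

(b) If also $\Delta_j\Delta_iv=O_{k+2}$ for $j\ne i$, then $\Delta_i(\bar Av)=O_{k+2}$.

For (a), let $Z_j=A_j\mathbb E_jv$. Then $\mathbb E_jZ_j=0$, $A_jv-Z_j=O_{k+1}$, and $\Delta_lZ_j=O_{k+1}$ for $l\ne j$. By Lemma 1, up to an error $O_{k+1}$, the vector $\bar Av$ is the average of the variables $Y_j=A_j\mathbb E[v\mid\xi_0]$. This average is $O_{k+1}$ by (4).

For (b), write
$$\Delta_i(\bar Av)=\frac1n\sum_{j\ne i}A_j\Delta_iv+\frac1n\Delta_i(A_iv).$$
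The second term is $O_{k+2}$. For the first, apply the proof of (a) to $\Delta_iv$, using the indices $j\ne i$ and the auxiliary variable $\xi_0=(\xi_i,\xi_i')$.

**Step 3: an approximate solution.** Let $x_0=0$, $v_{k+1}=-H^{-1}\nabla\hat G(x_k)$ and $x_{k+1}=x_k+v_{k+1}$. For $k\ge1$,
$$Hv_{k+1}=(\bar A-R_k)v_k,\qquad R_k=\int_0^1\{\nabla^2\hat G(x_{k-1}+tv_k)-\nabla^2\hat G(0)\}\,dt. \tag{9}$$
By Assumption 4, $R_k=O_1$ if $v_1,\dots,v_k$ are $O_1$. If their first differences are also $O_2$, then $\Delta_iR_k=O_2$. To see this, use Assumption 4 for the sample indices $l\ne i$, and note that the $i$th summand has weight $1/n$.

The vector $v_1$ is an average of bounded independent centered vectors. Thus $v_1=O_1$, $|\Delta_iv_1|_s\le C/n$ and $\Delta_j\Delta_iv_1=0$ for $j\ne i$. From (9), (a), (b) and the product rule for $\Delta_i$,
$$v_2=O_2,\qquad\Delta_iv_2=O_3 .$$

To bound the second differences of $v_2$, write
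$$Hv_2=\frac1n\sum_l\psi(v_1,\xi_l),\qquad\psi(v,\xi)=Hv-\nabla g(v,\xi)+\nabla g(0,\xi).$$
In $\ell^s$, the map $\psi(\cdot,\xi)$ is $C$-Lipschitz and has a $J$-Lipschitz derivative. The four values of $v_1$ that enter $\Delta_j\Delta_i$ form a parallelogram with sides at most $C/n$. So $|\Delta_j\Delta_i\psi(v_1,\xi_l)|_s$ is at most $C/n^2$ for $l\notin\{i,j\}$, and at most $C/n$ for the other two indices. Hence $\Delta_j\Delta_iv_2=O_4$.

Applying (9), (a) and (b) again gives $v_3=O_3$ and $\Delta_iv_3=O_4$. One more application of (9) and (a) gives $v_4=O_4$. We have shown that
$$x_3=O_1,\qquad\nabla\hat G(x_3)=-Hv_4=O_4 .$$
By Markov's inequality with $q=\mathcal L$, outside a further event of probability at most $2/n$,
$$|x_3|_s+\Gamma|\nabla\hat G(x_3)|_s\le\varepsilon_n. \tag{10}$$

**Step 4: continuation.** Take $c<r_0$. By Assumption 2, $\nabla\hat G$ is a $C^1$ diffeomorphism. The path
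$$\beta(t)=(\nabla\hat G)^{-1}\big((1-t)\nabla\hat G(x_3)\big),\qquad0\le t\le1,$$
runs from $x_3$ to $\hat\beta$. By (8), its $\ell^s$-speed is at most $\Gamma|\nabla\hat G(x_3)|_s$ as long as $|\beta(t)|_s\le r_0$. By (10), it never reaches the boundary of that ball, and $|\hat\beta|_s\le\varepsilon_n$. ∎

*Proof of Theorem 5.* Choose $a\in(K_0,K)$ and $\eta\in(0,1)$ with $a(1-\eta)\ge K_0$. Choose an integer $b\ge4a^2$ such that $a+a/(2b)<K$ and $a/\sqrt b<\rho$. Let $U$ be as in Lemma 3.

**Step 1: the loss.** On the alphabet $\mathcal V=[U]\times[b]$, define
$$w_u(v,i)=\frac a{2b}\Big(1\{v=u\}-\frac1U\Big).$$
Then $\mathbb Ew_u=0$, the entries of $w_u$ sum to zero, and
$$|w_u|_1\le a,\qquad|w_u|_\infty\le\frac a{2b},\qquad|w_u|_2\le\frac a{2\sqrt b}. \tag{11}$$
Let $m+1=\lfloor\log(d/2)/\log(Ub)\rfloor$, which is positive for $d\ge Cn$. The parameter contains $x=(x^0,\dots,x^m)$, with $x^k\in\mathbb R^{\mathcal V^k}$, and a block $y\in\mathbb R^{\mathcal V^{m+1}}$. These use at most $2(Ub)^{m+1}\le d$ coordinates.

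For $w\in\mathbb R^{\mathcal V}$, let
$$D_wx=(0,\ x^0\otimes w,\ \dots,\ x^{m-1}\otimes w).$$
This is a truncated creation operator on the full Fock space. It satisfies
$$|D_w|_\infty\le|w|_\infty,\qquad|D_w^\top|_\infty\le|w|_1,\qquad|D_w|_2\le|w|_2. \tag{12}$$
For a word $\mathbf j\in\mathcal V^{m+1}$, let $h_u(\mathbf j)\in\{0,1\}$ be the parity of the number of its letters with first component $u$. For a small constant $c_0\le1/(2a)$, set
$$g(\beta,\xi)=\tfrac12|\beta|_2^2-\omega\langle h_u,y\rangle-\langle x,D_{w_u}x\rangle-\frac{c_0}{n^3}\big\langle\cos(\pi ny),\ \tau(nx^m)\otimes w_u\big\rangle .$$

All terms after the first are centered, so $G(\beta)=|\beta|_2^2/2$. The last term has zero gradient at the origin, because $\tau(0)=0$ and the entries of $w_u$ sum to zero. Hence $|\nabla g(0,\xi)|_\infty\le1$.

By (11) and (12), the Hessian of the third term has $\ell^\infty$-norm at most $a+a/(2b)$ and spectral norm at most $a/\sqrt b$. The last term is a sum of functions of two coordinates, and the absolute weights $|w_u(l)|$ attached to any one coordinate add up to at most $a$. Its Hessian therefore has $\ell^\infty$-norm at most $Cc_0/n$, and is $Cc_0$-Lipschitz from $\ell^\infty$ to the $\ell^\infty$-operator norm. For small $c_0$, (1) now gives all the required bounds on $g$.

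**Step 2: the minimizer.** Let $\bar w=n^{-1}\sum_iw_{u_i}$ and $D=D_{\bar w}$. The vector $\bar w$ also satisfies (11). Define
$$\sigma(v,i)=1-2\cdot1\{v\in\hat T\},\qquad\hat y=\frac1n\sum_i\omega_ih_{u_i}.$$
The vector $n\hat y$ has integer entries. Its entry at a word has the parity of the total sample multiplicity of the first components of the letters. Thus
$$\sin(\pi n\hat y)=0,\qquad\cos(\pi n\hat y)=\sigma^{\otimes(m+1)},\qquad\langle\sigma,\bar w\rangle=-a\kappa .$$
Let $z$ be supported on level $m$, with $z^m=-c_0a\kappa n^{-2}\sigma^{\otimes m}$. Since $|D+D^\top|_2<1$, we may define
$$\hat x=\sum_{j\ge0}(D+D^\top)^jz .$$

A product of the factors $D$ and $D^\top$ contributes to $\hat x^m$ only if it contains the same number $j$ of each. There are at most $4^j$ such products. By (11) and (12),
$$|\hat x^m|_\infty\le|z|_\infty\sum_{j\ge0}\Big(\frac{2a^2}b\Big)^j\le\frac{2c_0a}{n^2}\le\frac1n .$$
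So $\tau'(n\hat x^m)=1$ in every coordinate. At $(\hat x,\hat y)$, the $x$-gradient of $\hat G$ is therefore $(I-D-D^\top)\hat x-z=0$. The $y$-gradient vanishes because $\sin(\pi n\hat y)=0$. With the unused coordinates set to zero, this point is $\hat\beta$.

**Step 3: the root coordinate.** Let $E_k$ be the vector $\bar w^{\otimes k}$ placed on level $k$, with $E_{-1}=E_{m+1}=0$. Then
$$DE_k=E_{k+1},\qquad D^\top E_k=|\bar w|_2^2E_{k-1}\qquad(0\le k\le m).$$
Hence $\sum_j(D+D^\top)^jE_0$ is a nonnegative combination of the $E_k$, in which $E_m$ has coefficient at least one. By symmetry of $D+D^\top$,
$$|\hat x^0|=|\langle E_0,\hat x\rangle|\ge|\langle E_m,z\rangle|=c_0n^{-2}|a\kappa|^{m+1}.$$
On the event of Lemma 3, this is at least $c_0n^{-2}K_0^{m+1}$. The choice of $m$ completes the proof. ∎

### 8.5 Proof for Section 5

*Proof of Corollary 1.* Take $\rho=1/2$ in the lower bounds. Parts (i) and (ii) follow from Theorems 1–3 and Markov's inequality.

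For (iii), let $x=\sqrt{\frac12\log K\log d}$ and fix $\eta\in(0,1)$. First suppose that $\log n\ge(1+\eta)x$. Then $\mathcal L\le C\log^2n$. With $K_1=K^{1+\eta}$, uniformly over such $n$,
$$K_1^{\log d/\log(n/(8\mathcal L))}\le n^{2/(1+\eta)+o(1)}.$$
So $\varepsilon_n\to0$ in Theorem 4, and $n^*(d)\le\lceil e^{(1+\eta)x}\rceil$ for large $d$.

Next let $n=\lfloor e^{(1-\eta)x}\rfloor$ and $K_0=K^{1-\eta}$. For large $d$, we have $d\ge Cn$. The logarithm of the lower bound in Theorem 5 is at least
$$\frac{2(1-\eta)x^2}{(1-\eta)x+C}-2(1-\eta)x-C=2\eta x-O(1),$$
which tends to infinity. Hence $n^*(d)>n$ for large $d$. Since $\eta$ is arbitrary, (iii) follows. ∎
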